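# Weighted Some-Against-All: The Price of Multiple Correct Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weights improve the one-against-all reduction by a factor of about two, and the weighted reduction handles multiple correct labels at no extra cost. We ask what multiple labels cost when the binary problems are optimized together with the weights, so that a classifier may be asked whether any given group contains a correct label. The best possible error efficiency is, up to an additive constant, the entropy of the order of magnitude of the number of correct labels. With at most $k$ correct labels it is $\log\log k\pm O(1)$, however many classes there are. Without weights it is $\Theta(\log k)$, so here weighting gives an exponential improvement. The lower bounds hold for arbitrary monotone questions and arbitrary randomized decoders.

## Introduction

In multi-label classification an instance comes with a set $Y$ of correct labels out of $n$, and a prediction succeeds if it lies in $Y$. A reduction to binary classification has *error efficiency* $C$ if a binary error rate of $\epsilon$ guarantees a multi-label error rate of at most $C\epsilon$.

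Beygelzimer, Langford, and Zadrozny (2005) showed that importance weights improve the efficiency of one-against-all from $n-1$ to about $n/2$. Their analysis extends to $k$ correct labels, where it gives about $n/(k+1)$. They also suggested that weighting might help error-correcting output codes (ECOC) (Dietterich & Bakiri 1995), which ask whether the label lies in a group $S$ and have efficiency 4 on multiclass problems (Guruswami & Sahai 1999).

Does the extension to multiple labels remain free for codes? The common generalization of the two reductions asks, "Does $S$ contain a correct label?" Such questions underlie Bloom filter reductions (Cissé *et al.* 2013), group testing reductions (Ubaru & Mazumdar 2017), and probabilistic label trees (Wydmuch *et al.* 2018). The standard ways of using them do not give a constant. Searching a balanced tree has efficiency $\lceil\log n\rceil$, and a code that recovers all of $Y$ tolerates only an $O(1/k)$ fraction of errors (Cheraghchi 2013).

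We determine the best efficiency. Logarithms are base 2, and we call $\lfloor\log|Y|\rfloor$ the *band* of $Y$. Fix any distribution of $|Y|$. Let $H$ be the entropy of the band and $B$ the number of bands that occur.

1. With importance weights, the optimal efficiency lies between $H-9$ and $H+17$.
2. Without them, it lies between $(B-2)/16$ and $14B$.

Thus many correct labels are harmless, and the cost comes from not knowing roughly how many there are. The lower bounds cover all *monotone* questions, those for which adding a correct label never changes "yes" to "no". Some restriction is needed, since one can get efficiency 4 by declaring all but the first correct label wrong and running ECOC.

Our reductions combine familiar tools: random isolation (Valiant & Vazirani 1986), binary search over sampling rates (Willard 1986), and alphabetic codes (Gilbert & Moore 1959). The closest lower bounds concern query and round complexity. Kawachi, Rossman, and Watanabe (2017) showed that finding an element of a hidden set takes $\Theta(\log^2 n)$ nonadaptive monotone queries. For contention resolution with collision detection, Willard proved a $\Theta(\log\log n)$ bound. Gilbert *et al.* (2021) related that problem to the same entropy $H$, with a lower bound of $H/2-O(\log\log\log\log n)$ rounds for uniform algorithms and an upper bound of $O(H^2)$.

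Those lower bounds do not apply to reductions, which can spread a small total weight over arbitrarily many questions. ECOC already extracts $\log n$ bits with constant total weight. Our main task is to show that the bits describing the *size* of $Y$ cannot be obtained at such a discount. We do this through a Kraft inequality for fractional weights.

After fixing notation, we analyze the unweighted case. We then give the weighted reduction, prove it optimal, and translate both analyses into statements about ordinary binary error rates.

## Basic Notions

Let $n\ge2$. Examples $(x,Y)$ are drawn from a distribution $D$, where $Y$ is a nonempty subset of $[n]=\{1,\dots,n\}$. We write $I(\cdot)$ for the indicator function.

A *question* is a function $q:2^{[n]}\to\{0,1\}$. It is *monotone* if $Y\subseteq Z$ implies $q(Y)\le q(Z)$. The *group question* for $S$ is $I(Y\cap S\ne\emptyset)$, which is monotone.

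A *reduction* consists of a finite list $Q$ of questions, weights $w(Y,q)\ge0$, and a randomized decoder $A:\{0,1\}^Q\to[n]$. A training example $(x,Y)$ produces the importance-weighted examples $(\langle x,q\rangle,q(Y),w(Y,q))$ for $q\in Q$. Given a binary classifier $h$, the prediction at $x$ is $A(h_x)$, where $h_x=(h(\langle x,q\rangle))_{q\in Q}$. The reduction is *unweighted* if $w(Y,q)$ does not depend on $Y$, so that questions are sampled in the same way for every example.

The total weight of $Y$, which we assume positive, and the cost of an answer vector $a$ are
$$W(Y)=\sum_q w(Y,q),\qquad \operatorname{cost}(Y,a)=\sum_q w(Y,q)\,I(a_q\ne q(Y)).$$
The reduction is *sound* on $Y$ if
$$\Pr[A(a)\notin Y]\le \operatorname{cost}(Y,a)\quad\text{for all }a\in\{0,1\}^Q .$$
Lemma 6 will show that optimizing error efficiency amounts to minimizing the total weight of a sound reduction.

**Two Constraints on Reductions** The first constraint has the form of the minimax adversary bound for randomized queries (Laplante & Magniez 2008).

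**Lemma 1.** *If a reduction is sound on disjoint sets $Y$ and $Z$, then*
$$\sum_{q:\,q(Y)\ne q(Z)}\min\{w(Y,q),w(Z,q)\}\ge1 .$$

*Proof.* Let $a$ give the common answer where $Y$ and $Z$ agree, and elsewhere side with the set that has the larger weight. The sum equals $\operatorname{cost}(Y,a)+\operatorname{cost}(Z,a)$. Every prediction misses at least one of the two sets. ∎

The second is the threshold argument of Bollobás and Thomason (1987). Call sizes $s_1<\dots<s_L\le n/2$ a *chain* if $s_{i+1}\ge4s_i$ throughout. Any collection of sizes with at most one per band splits into three chains and at most two leftover sizes: set aside those above $n/2$, and sort the rest by band modulo 3.

Given a chain and a question $q$, let $p_i$ be the probability that $q=1$ on a uniformly random set of size $s_i$. Put $p_0=0$, $p_{L+1}=1$, and $\bar p_i=1-p_i$. We suppress the dependence on $q$.

**Lemma 2.** *Let $q$ be monotone. For $0\le i<j\le L+1$ and $d=j-i$,*
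$$p_i\bar p_j\le4^{-d}\,\bar p_ip_j\qquad\text{and}\qquad p_j-p_i\ge(1-4^{-d})\,\bar p_ip_j. \tag{1}$$
*For $1\le i\le L$,*
$$\min\{p_i-p_{i-1},\;p_{i+1}-p_i\}\ge\tfrac34\,p_i\bar p_i. \tag{2}$$

*Proof.* The first inequality is trivial if $i=0$ or $j=L+1$. Otherwise let $m=4^d$. Take the union of $m$ independent uniform $s_i$-sets and pad it at random to size $s_j$. The result is uniform, so monotonicity gives $\bar p_j\le\bar p_i^{\,m}$. Hence
$$\bar p_ip_j\ge\bar p_i(1-\bar p_i^{\,m})\ge m\,p_i\bar p_i^{\,m}\ge m\,p_i\bar p_j .$$
The second inequality follows from $p_j-p_i=\bar p_ip_j-p_i\bar p_j$. It shows that the $p_i$ are nondecreasing, and its case $d=1$ then gives (2). ∎

## The Some-Against-All Reduction

Both of our reductions use a code to test whether a group $S$ contains exactly one correct label and, if so, to name it. Detecting singletons with a codeword and its complement is a standard group testing device (Lee, Pedarsani, & Ramchandran 2016).

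Let $N$ be the least power of two with $N\ge n$, and identify the labels with distinct vectors in $\mathbb F_2^{\log N}$. Consider the $2N$ groups $\{y\in S:u\cdot y=c\}$, where $u\in\mathbb F_2^{\log N}$ and $c\in\mathbb F_2$. Let $f_T$ be the vector of correct answers for these groups when $Y\cap S=T$.

> **Algorithm 1: Single** (group $S$)
>
> 1. Ask the $2N$ group questions, each at price $2/N$.
> 2. Draw $\theta$ uniformly from $(0,N/2)$.
> 3. If the answers are at Hamming distance less than $\theta$ from $f_{\{z\}}$ for some $z\in S$, return $z$. Otherwise return nothing.

The prices will become importance weights, and they total 4. The test *behaves* if it returns $z$ when $Y\cap S=\{z\}$, and returns nothing when $|Y\cap S|\ne1$.

**Lemma 3.** *The label returned by Single is unique. The probability that the test misbehaves is at most the total price of its wrong answers.*

*Proof.* Distinct labels $y,z$ have $u\cdot y\ne u\cdot z$ for $N/2$ values of $u$. So $f_{\{y\}}$ and $f_{\{z\}}$ are at distance $N$, which gives uniqueness. If $T$ contains some $y\ne z$, the groups indexed by $(u,u\cdot y)$ for these $u$ show that $f_T$ is at distance at least $N/2$ from $f_{\{z\}}$. The vector $f_\emptyset$ is at distance $N$ from $f_{\{z\}}$.

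Suppose $t$ answers are wrong. If $Y\cap S$ is a singleton, misbehavior requires $\theta\le t$. If it is not, misbehavior requires $\theta>N/2-t$. Either event has probability at most $2t/N$. ∎

Now fix a set of $B$ bands. A *trial* picks one of these bands $b$ uniformly, puts each label in $S$ independently with probability $2^{-b-1}$, and runs Single$(S)$. The Some-Against-All reduction (SAA) gives each group question a weight equal to $10B/3$ times the expected price paid for it in a trial. Its decoder samples a trial conditioned on a label being returned, and predicts that label. If that event has probability zero, it predicts label 1.

**Theorem 1.** (Unweighted reductions) *SAA is unweighted, is sound on all sets in the chosen $B$ bands, and has total weight less than $14B$. Conversely, suppose an unweighted reduction with monotone questions is sound on all sets of $B$ given sizes, lying in distinct bands. Then its total weight is at least $(B-2)/16$.*

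*Proof.* The total weight of SAA is $40B/3$. Fix an answer vector and a set $Y$ of size $s$ in a chosen band $b$. Let $G$ be the event that a trial has $|Y\cap S|=1$, and $F$ the event that its test misbehaves. For $p=2^{-b-1}$ we have $\frac12\le sp<1$, so
$$sp(1-p)^{s-1}\ge sp\,e^{-sp}\ge0.3 .$$
Thus $\Pr[G]\ge 0.3/B$. A label is returned only on $G\cup F$, and a correct label is returned on $G\setminus F$. The decoder therefore errs with probability at most
$$1-\frac{\Pr[G\setminus F]}{\Pr[G\cup F]}=\frac{\Pr[F]}{\Pr[G\cup F]}\le\frac{10B}{3}\Pr[F].$$
By Lemma 3, this is at most the cost of the answer vector.

For the converse, extract a chain of length $L\ge(B-2)/3$. On a uniformly random disjoint pair of $s_i$-sets, a question $q$ gives different answers with probability at most
$$2\min\{p_i,\bar p_i\}\le4p_i\bar p_i\le\tfrac{16}3(p_{i+1}-p_i),$$
by (2). Lemma 1 gives $1\le\frac{16}3\sum_q w(q)(p_{i+1}-p_i)$. Summing over $i$ yields $L\le\frac{16}{3}W$. ∎

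## Weighted Some-Against-All

In SAA every example pays for every band. With weights, an example can pay for only the questions on its own search path.

Let $\rho$ be any probability distribution on the bands $0,1,2,\dots$. For $j\ge0$ define
$$\sigma_j=\frac13\sum_b\rho(b)\,2^{-|j-b|},\qquad m_j=\sigma_0+\dots+\sigma_{j-1}+\frac{\sigma_j}2 .$$
Since $\sum_j\sigma_j\le1$, the $m_j$ form an increasing sequence in $(0,1)$.

A *seed* $U$ assigns independent uniform values $U_y\in(0,1)$ to the labels. We may assume they are distinct. For an interval $\Delta$, let $S(\Delta)=\{y:U_y\in\Delta\}$. Put $\mu=\min_{y\in Y}U_y$. The *level* of $Y$ is the integer $J$ with $2^{-J-1}\le\mu<2^{-J}$. It is at most the level $J^*$ of $[n]$. We call $m_0,\dots,m_{J^*}$ the *marks*.

The question "Is $m_J\ge\gamma$?" is a group question. Its group is $S([0,2^{-j}))$ for the first mark $m_j\ge\gamma$, and is empty if there is no such mark.

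> **Algorithm 2: Search** (seed $U$)
>
> 1. Set $\Gamma=[0,1)$. While $\Gamma$ contains at least two marks, ask at price 1 whether $m_J$ is at least the midpoint of $\Gamma$, and keep the indicated half.
> 2. If $\Gamma$ contains no mark, output label 1. If it contains $m_j$, set $\Delta=[2^{-j-1},2^{-j})$.
> 3. Run Single$(S(\Delta))$. If it returns a label, output that label. Otherwise, if $|S(\Delta)|\le1$, output label 1.
> 4. Ask at price 1 the group question for the left half of $\Delta$. Replace $\Delta$ by its left half on "yes" and by its right half on "no". Go to step 3.

Search terminates whatever answers it receives. When all answers are correct for $Y$, every test behaves, so the run is determined by $U$ and $Y$. Call it the *true run*. In the true run $\Delta$ always contains $\mu$, and the output lies in $Y$.

The Weighted Some-Against-All reduction (WSA) is as follows.

> **Algorithm 3: WSA-Train** (examples, importance-weighted binary learner)
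>
> 1. Let $w_U(Y,q)$ be the total price paid for the group question $q$ in the true run, and let $w(Y,q)=E_U\,w_U(Y,q)$.
> 2. For each example $(x,Y)$ and each group question $q$, create $(\langle x,q\rangle,q(Y),w(Y,q))$.
> 3. Return the classifier $h$ learned from these examples.

> **Algorithm 4: WSA-Test** (classifier $h$, instance $x$)
>
> Draw a seed $U$ and run Search$(U)$ with the answers $h_x$.

**Theorem 2.** (WSA total weight) *WSA is sound on every nonempty $Y$. If $Y$ lies in band $b$, then*
$$W(Y)\le\log\frac1{\rho(b)}+17 .$$
*For sets of size at most $k$, the same guarantee can be achieved with $O(kn^2\log n)$ group questions.*

*Proof.* Fix $U$ and an answer vector. Search follows the true run unless one of that run's unit-price questions is answered wrongly or one of its tests misbehaves. By Lemma 3 and a union bound, the probability of this is at most the cost under $w_U$. Averaging over $U$ proves soundness.

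Every other mark is more than $\sigma_J/2$ away from $m_J$. So the number of questions in step 1 of the true run is at most
$$\log(1/\sigma_J)+2\le\log(1/\rho(b))+\log3+|J-b|+2 .$$
If step 4 is executed $\tau$ times, steps 3 and 4 cost $4+5\tau$. It remains to bound $E|J-b|$ and $E\tau$.

Since $2^b\le|Y|<2^{b+1}$, for $i\ge1$ we have
$$\Pr[J\ge b+i]\le|Y|\,2^{-b-i}\le2^{1-i},\qquad \Pr[J\le b-i]\le\exp(-2^{i-1}).$$
Summing gives $E|J-b|<2.522$.

If $|Y|=1$ then $\tau=0$. Otherwise let $\mu'$ be the second smallest value of $U$ on $Y$. If $\tau>r$, then $\mu$ and $\mu'$ share an interval of length $2^{-J-1-r}\le2^{-r}\mu$. The ratio $\mu/\mu'$ is uniform on $(0,1)$, so $\Pr[\tau>r]\le1/(2^r+1)$. Summing over $r\ge0$ gives $E\tau<1.265$. Altogether,
$$W(Y)-\log(1/\rho(b))<1.585+2.522+2+4+5(1.265)<16.5 .$$

For the last claim, replace the distribution of $U$ by the uniform distribution on $t$ sampled seeds. Soundness is unaffected, because it was proved seed by seed. The variable $|J-b|+5\tau$ has exponential tails with absolute constants. By Bernstein's inequality, its sample mean exceeds its expectation by $1/2$ with probability $e^{-\Omega(t)}$. There are at most $n^k$ label sets, so some sample of $t=O(k\log n)$ seeds works for all of them. For one seed, step 1 can use at most $n+1$ groups. The sets $S(\Delta)$ form a laminar family of $O(n)$ groups, and each requires $O(n)$ test questions. ∎

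No prior knowledge of $|Y|$ is needed. Taking $\rho(b)=\frac1{(b+1)(b+2)}$ gives $W(Y)\le2\log(2+\log|Y|)+17$ for all $Y$ at once.

## Optimality of the Weights

Theorem 2 says that the total weights of the bands can be the lengths of any prefix code, up to an additive constant. We now prove the converse.

**Theorem 3.** (Kraft inequality for reductions) *Let $\mathcal S\subseteq[n]$ contain at most one size from each band. Suppose a reduction with monotone questions is sound on all sets whose size is in $\mathcal S$. Let $\overline W(s)$ be the average of $W(Y)$ over sets of size $s$. Then*
$$\sum_{s\in\mathcal S}2^{-\overline W(s)}\le2^9 .$$

We first treat an idealized case, in which the objects are integers $i$ and question $g$ asks whether $i>g$. Here the inequality holds with no loss. The proof weights pairs by inverse distance, as Høyer, Neerbek, and Shi (2002) did for quantum ordered search.

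**Lemma 4.** *Let $\mathcal I$ be a finite set of integers. For $i\in\mathcal I$, let $v_i$ be a finitely supported nonnegative function on the integers, with sum $V_i$. Suppose that*
$$\sum_{g=i}^{j-1}\min\{v_i(g),v_j(g)\}\ge1\quad\text{for all }i<j\text{ in }\mathcal I .$$
*Then $\sum_i2^{-V_i}\le1$.*

*Proof.* Let $K=\sum_i2^{-V_i}$ and $\nu_i=2^{-V_i}/K$. Cut $[0,1]$ into consecutive intervals of lengths $\nu_i$, in the order of $\mathcal I$. Put $t_g=\sum_{i\le g}\nu_i$. For $y$ in the interval of $i$, write $v_y=v_i$.

Let $\Phi$ be the integral of $1/(z-y)$ over pairs $y<z$ in different intervals. For $y$ in the interval of $i$, the integral over $z$ is $\ln(1-y)-\ln(t_i-y)$. Integrating over $y$ gives
$$\Phi=\sum_i\nu_i\ln\frac1{\nu_i}=\ln K+(\ln2)\sum_i\nu_iV_i .$$
On the other hand, the hypothesis gives
$$\Phi\le\sum_g\iint_{y<t_g<z}\frac{\min\{v_y(g),v_z(g)\}}{z-y}\,dy\,dz .$$
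Bound each minimum by the weight of whichever point is farther from $t_g$. The weight of a point at distance $r$ from $t_g$ then has coefficient at most $\int_0^r du/(r+u)=\ln2$. Thus $\Phi\le(\ln 2)\sum_i\nu_iV_i$, and $K\le1$. ∎

Lemma 1 concerns disjoint sets, but independent sets are easier to analyze. The following form of the expander mixing lemma passes between the two.

**Lemma 5.** *Let $s,s'\ge1$ with $s+s'\le n$. Let $f$ and $f'$ be nonnegative functions on the $s$-sets and the $s'$-sets, respectively. Then*
$$E_{\rm disj}\min\{f(Y),f'(Z)\}\le E_{\rm ind}\min\{f(Y),f'(Z)\}+\frac\lambda2\,(Ef+Ef'),\qquad\lambda^2=\frac{ss'}{(n-s)(n-s')},$$
*where $(Y,Z)$ is a uniform disjoint pair on the left and a uniform independent pair on the right.*

*Proof.* Let $P_t$ map a function on $(t+1)$-sets to its averages over the supersets of each $t$-set. With inner products taken under the uniform distributions,
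$$P_tP_t^*=\frac{(n-t)\,\mathrm{Id}+A_t}{(n-t)(t+1)},$$
where $A_t$ is the adjacency matrix of the Johnson graph on $t$-sets. The second largest eigenvalue of $A_t$ is $t(n-t)-n$ (Brouwer, Cohen, & Neumaier 1989, Section 9.1). So $P_t$, which preserves means, has squared norm $\frac{t(n-t-1)}{(t+1)(n-t)}$ on functions of mean zero.

In a disjoint pair, the complement of $Z$ is obtained from $Y$ by adding random labels one at a time. The product of the squared norms over $s\le t<n-s'$ is $\lambda^2$. Hence, for families $\mathcal A,\mathcal A'$ of densities $\alpha,\alpha'$,
$$\Pr\nolimits_{\rm disj}[Y\in\mathcal A,\,Z\in\mathcal A']\le\alpha\alpha'+\lambda\sqrt{\alpha\alpha'}\le\alpha\alpha'+\tfrac\lambda2(\alpha+\alpha').$$
Apply this to $\{f>\theta\}$ and $\{f'>\theta\}$, and integrate over $\theta>0$. ∎

*Proof of Theorem 3.* Split $\mathcal S$ into three chains and at most two leftover sizes. It suffices to show that each chain contributes at most 162, since $3\cdot162+2<2^9$. Fix a chain $s_1<\dots<s_L$ and put $W_i=\overline W(s_i)$. The indices with $W_i>L-i$ contribute at most 2 in total. Call the other indices *light*. We show that they contribute at most 160.

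*Step 1: Replacing questions by thresholds.* For a question $q$ and $c\in\{0,1\}$, let $\omega_i^c$ be the mean of $w(Y,q)$ over $s_i$-sets with $q(Y)=c$, or 0 if there are none. For $0\le g\le L$ define
$$v_i(g)=\sum_q(p_{g+1}-p_g)\cdot\begin{cases}\omega_i^1&\text{if }g<i,\\ \omega_i^0&\text{if }g\ge i.\end{cases}$$
These numbers are nonnegative, and $\sum_gv_i(g)=\sum_q(p_i\omega_i^1+\bar p_i\omega_i^0)=W_i$. Put $z_i=v_i(i-1)+v_i(i)$.

*Step 2: The hypothesis of Lemma 4 nearly holds.* Let $i<j$ be light, with $d=j-i$. Define
$$M_{ij}=\sum_{g=i}^{j-1}\min\{v_i(g),v_j(g)\},$$
$$F=\sum_q\bar p_ip_j\min\{\omega_i^0,\omega_j^1\},\qquad R=\sum_qp_i\bar p_j\min\{\omega_i^1,\omega_j^0\}.$$
A minimum of sums is at least the sum of the minima, so by (1),
$$M_{ij}\ge\sum_q(p_j-p_i)\min\{\omega_i^0,\omega_j^1\}\ge(1-4^{-d})F. \tag{3}$$

Average Lemma 1 over disjoint pairs of sizes $s_i,s_j$. For each $q$ and $c$, apply Lemma 5 to $f(Y)=w(Y,q)I(q(Y)=c)$ and $f'(Z)=w(Z,q)I(q(Z)=1-c)$. For independent sets, condition on the two answers and bound the expected minimum by the minimum of the expectations. This gives
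$$1\le F+R+\tfrac\lambda2(W_i+W_j). \tag{4}$$

To bound $R$, note that (1) implies $p_i\bar p_j\le2^{-d}\sqrt{p_i\bar p_i\,p_j\bar p_j}$. Also $\min\{\omega_i^1,\omega_j^0\}\le\sqrt{\omega_i^1\omega_j^0}$. The inequality of arithmetic and geometric means, followed by (2), gives
$$R\le\frac{2^{-d}}2\sum_q\left(p_i\bar p_i\omega_i^1+p_j\bar p_j\omega_j^0\right)\le\frac23\,2^{-d}\big(v_i(i-1)+v_j(j)\big)\le2^{-d}(z_i+z_j).$$

For the last term of (4), we have $s_i/(n-s_i)\le4^{-(L-i)}$, and likewise for $j$. Thus $\lambda\le2^{-t}$, where $t=(L-i)+(L-j)\ge d$. Since $i$ and $j$ are light, the term is at most $t2^{-t}/2\le d2^{-d}/2$.

Combining these bounds with (3), and using $4^{-d}\le d2^{-d}/2$, we obtain
$$M_{ij}\ge1-2^{-d}(d+z_i+z_j). \tag{5}$$

*Step 3: Repairing the deficit.* Partition the light indices into classes, first by $r=\lfloor z_i\rfloor$ and then by the residue of $i$ modulo $r+4$. Fix one class. For $i<j$ in it, $d$ is a positive multiple of $r+4$, so $z_i+z_j\le2d$. By (5),
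$$M_{ij}\ge1-\delta_{ij},\qquad\text{where }\delta_{ij}=3d\,2^{-d}.$$

Modify the weights of the class in two ways. First, reset $v_i(i-1)$ and $v_i(i)$ to 1 for each member $i$. Every weight is then at least the minimum of its old value and 1. The same holds for every $M_{ij}$, so still $M_{ij}\ge1-\delta_{ij}$. Second, for each pair $i<j$, add $\delta_{ij}$ to both $v_i(i)$ and $v_j(i)$. Now $M_{ij}\ge1$ for all pairs.

The $m$-th member of the class on either side of $i$ is at distance at least $4m$. So the second change adds at most $2\sum_{m\ge1}12m\,16^{-m}<2$ to the total of any member. The new totals therefore satisfy
$$V_i\le W_i-z_i+2+2\le W_i-r+4 .$$
By Lemma 4, the class contributes at most $2^{4-r}$ to $\sum_i2^{-W_i}$. Summing over classes gives $\sum_{r\ge0}(r+4)2^{4-r}=160$. ∎

## Composition with Costing

Costing (Zadrozny, Langford, & Abe 2003) removes importances by keeping each binary example with probability proportional to its weight. The error rate of $h$ on the resulting distribution, and the multi-label error rate, are
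$$\epsilon(h,D)=\frac{E_D\operatorname{cost}(Y,h_x)}{E_DW(Y)},\qquad e_S(h,D)=\Pr[A(h_x)\notin Y].$$
Let $\pi$ be a distribution on the sizes $1,\dots,n$. A reduction has *efficiency $C>0$ on $\pi$* if $e_S(h,D)\le C\,\epsilon(h,D)$ for every feature space, every classifier $h$, and every $D$ under which $|Y|$ has distribution $\pi$.

**Lemma 6.** *If a reduction is sound on the label sets that occur under $D$, then*
$$e_S(h,D)\le\epsilon(h,D)\,E_DW(Y).$$
*Conversely, suppose a reduction has efficiency $C$ on $\pi$. Let $c(s)=\max_{|Y|=s}W(Y)$, and scale the weights so that $\sum_s\pi(s)c(s)=C$. Then the reduction is sound on every $Y$ with $\pi(|Y|)>0$.*

*Proof.* The first claim follows by taking expectations. For the second, note that scaling does not change $\epsilon$. Fix $Y$ and $a$. Let $D$ put a small mass $\eta$ on one instance with label set $Y$. For each $s$, put the remaining mass of size $s$ on a separate instance whose label set attains $c(s)$. Let $h$ answer $a$ on the first instance and correctly elsewhere. Then
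$$\eta\Pr[A(a)\notin Y]\le e_S(h,D)\le\frac{C\,\eta\operatorname{cost}(Y,a)}{E_DW}.$$
Divide by $\eta$ and let $\eta\to0$, so that $E_DW\to C$. ∎

**Theorem 4.** (Optimal error efficiency) *Let $\pi$ be any distribution on $\{1,\dots,n\}$. For $s\sim\pi$, let $H$ be the entropy of $\lfloor\log s\rfloor$ and $B$ the number of values it takes. Let $C_{\rm w}(\pi)$ be the infimum of the efficiencies on $\pi$ of reductions with monotone questions, and let $C_{\rm u}(\pi)$ be the infimum over the unweighted ones. Then*
$$H-9\le C_{\rm w}(\pi)\le H+17,\qquad\frac{B-2}{16}\le C_{\rm u}(\pi)\le14B .$$
*Both upper bounds are attained with group questions.*

*Proof.* Let $\rho$ be the distribution of the band. The upper bounds follow from Theorems 1 and 2 and the first part of Lemma 6.

For the lower bounds, take a reduction with efficiency $C$ and scale it as in Lemma 6. If it is unweighted, its total weight is $C$ and Theorem 1 applies. In general, for each band $b$ that occurs, choose a size $s_b$ minimizing $c(s)$ among the sizes in that band with $\pi(s)>0$. By Jensen's inequality and Theorem 3,
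$$H-C\le\sum_b\rho(b)\log\frac{2^{-\overline W(s_b)}}{\rho(b)}\le\log\sum_b2^{-\overline W(s_b)}\le9 .\qquad∎$$

**Corollary.** *For $2\le k\le n$, the best efficiency that one reduction with monotone questions can guarantee on all problems with at most $k$ correct labels is $\log\log k\pm O(1)$. For unweighted reductions it is $\Theta(\log k)$ as $k\to\infty$. The implied constants do not depend on $n$.*

*Proof.* For the upper bounds, use all $1+\lfloor\log k\rfloor$ bands, with $\rho$ uniform. For the lower bounds, let $\pi$ be uniform on the powers of two up to $k$. ∎

## Discussion

**Summary** Once the binary problems are optimized, multiple correct labels have a definite price. It is one unit of error efficiency for each bit of uncertainty about the order of magnitude of $|Y|$, up to an additive constant. Without importance weights, the price is proportional to the number of possible orders of magnitude.

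**Randomized Decoding** Randomization is also worth an exponential factor for unweighted reductions, by a chain argument like that of Cheraghchi (2013). Suppose an unweighted reduction with monotone questions and a deterministic decoder is sound on all nonempty sets of size at most $k$. On the correct answers for $Y$, where $|Y|\ge2$, it predicts some $y\in Y$. That prediction is wrong for $Y\setminus\{y\}$, so deleting $y$ turns questions of total weight at least 1 from "yes" to "no". Starting from $|Y|=k$ and repeating gives $W\ge k-1$. We do not know the optimal efficiency of weighted reductions with deterministic decoders.

**Limitations** Our bounds concern error rates rather than regret. They do not cover reductions whose training examples depend on classifiers learned earlier. As with ECOC, random groups may create hard binary problems, and we have not tested WSA experimentally. The additive constants are not optimized, and at practical values of $k$ they exceed the entropy term.
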